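# CAVA: Progressive Sequence Mining with Rank-Dependent, Asymptotically Optimal Guarantees

Claude

*Autonomous unpublished manuscript*

"Good wine needs no bush." – William Shakespeare, *As You Like It*.

***Abstract*—We introduce CAVA, a one-pass algorithm that mines frequent sequences block by block and attaches a rigorous error bar to each sequence it reports. The bar is determined by the observed frequency of the sequence and by how many sequences were observed to be almost as frequent. It involves no VC-dimension, Rademacher average or transaction length. With high probability all bars are valid at all times and the last result is exact. The analysis rests on an exchange argument for sampling without replacement.**

**We also prove a lower bound for all algorithms. It shows that, on classes of datasets with a prescribed profile of frequencies, the guarantee of CAVA is asymptotically optimal, including its leading constant.**

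## I. Introduction

A progressive mining algorithm shows provisional answers while it is still reading the data. An analyst can act on such an answer only when its certified error is small, so the quality of the certificate determines how long the analyst waits.

Servan-Schreiber, Riondato and Zgraggen [1] designed ProSecCo, a progressive algorithm for frequent sequences. It reads $N$ transactions in random order, in $\beta$ blocks. Their main theorem states that, with probability at least $1-\delta$, the last result is exact and each result produced after $n<N$ transactions is an $\varepsilon$-approximation, with

$$\varepsilon=2\sqrt{\frac{d+\ln((\beta-1)/\delta)}{2n}}. \tag{1}$$

Here $d$ bounds the *s-index*, which controls the VC-dimension and can be as large as the length of a transaction. Later work gave smaller complexity measures [6], [7]. These still measure the whole family of patterns, although the analyst sees only the most frequent ones.

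*Contributions:* We describe CAVA (CAndidate-Verified Approximations), which works in the same model as ProSecCo.

- CAVA certifies its results using only the counters it keeps in memory (Theorem 1). Let $f^{(j)}$ be the $j$-th largest frequency in the dataset, and let $V(x)\le\min\{x,1/4\}$ be the variance bound of Section III-B. After an explicit initial phase, and up to lower-order terms, the certified error is at most
$$2\max_j\sqrt{2\,V(f^{(j)})\Big(\frac1n-\frac1N\Big)\ln\frac{j\ln\beta}{\delta}}, \tag{2}$$
where $j$ ranges over the ranks of the nearly frequent sequences. Compared with (1), the logarithm of a rank replaces $d$, and $\ln\ln\beta$ replaces $\ln\beta$. The bound also adapts to the variance and vanishes as $n\to N$.
- On the classes of datasets in Section V, no algorithm can improve (2) by a factor $1-\eta$, for any fixed $\eta>0$ (Theorem 2).
- On some datasets, every bound on the maximum deviation of all sequences stays above $1/16$ for $N/16$ transactions, while CAVA certifies an error of order $\sqrt{\ln(\ln\beta/\delta)/n}$ (Section IV-F). That section also shows that the main theorem of [1] needs a repair as printed.

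## II. Related work

Frequent sequence mining is due to Agrawal and Srikant [2]. Toivonen [3] mined a sample at a lowered threshold and checked the negative border, a device we use to bound the initial phase. Pietracaprina et al. [4] sample progressively for top-$k$ itemsets, with bounds that involve the number of all itemsets considered. Riondato and Upfal [5] brought VC-dimension and Rademacher averages to pattern mining. The strongest such results that we know are those of Santoro, Tonon and Vandin [6] for sequences, and the variance-aware Monte-Carlo bounds of Pellegrina et al. [7]. Riondato and Vandin [8] restrict attention to a border of patterns, after first bounding the deviation of all of them.

The idea of paying only for near-winners appears in shell bounds [9] and in selective inference. Locally simultaneous inference [10] starts from a confidence region for all candidates. The zoom correction [11] charges every candidate, at a rate that decays with its distance from the winner. Reference [12] studies adaptation to the number of plausible winners, mainly for independent Gaussians. Our Lemma 2 charges nothing for sequences outside a short window and allows arbitrary dependence.

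The closest ancestor of that lemma is the large margin mechanism of Chaudhuri, Hsu and Song [13]. It selects a near-maximizer privately at a cost logarithmic in the number of near-maximizers, and our doubling tests resemble its margin condition. Combined with the generalization properties of privacy [14], it suggests bounds of our type up to constant factors. We use instead a switching argument, in the style of combinatorial enumeration [15], which yields the optimal constant.

The quantity $\max_j f^{(j)}\ln(j+1)$ governs the local Glivenko–Cantelli bounds of Cohen and Kontorovich [16], refined by Blanchard and Voráček [17]. Those bounds concern the maximum deviation over all coordinates, up to constant factors.

For a single mean, finite-population corrections are well known [18]–[20], and our Lemma 1 is of that kind. Geometrically spaced checkpoints are the standard route to iterated logarithms [21]. Lower bounds of the right order for time-uniform estimation appear in [22], [23]. Our lower bound identifies the constant jointly in the rank, the number of blocks and the confidence.

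## III. Preliminaries

### A. Sequence mining

A *sequence* is a finite list of non-empty subsets of a finite set $\mathcal I$ of items. We write $\langle A_1,\dots,A_\ell\rangle\sqsubseteq\langle B_1,\dots,B_m\rangle$ if $A_i\subseteq B_{j_i}$ for some $j_1<\dots<j_\ell$. Let $\mathbb S$ be the countable set of non-empty sequences.

A *dataset* $\mathcal D$ is a bag of $N$ sequences, possibly empty ones, called *transactions*. The *frequency* $f(\mathbf s)$ is the fraction of transactions $\tau$ with $\mathbf s\sqsubseteq\tau$. For $\theta\in(0,1]$, let $\mathsf{FS}(\mathcal D,\theta)=\{\mathbf s\in\mathbb S: f(\mathbf s)\ge\theta\}$.

*Definition 1 ([1]):* For $\varepsilon\ge0$, a set of pairs $(\mathbf s,f_{\mathbf s})$ is an *$\varepsilon$-approximation* to $\mathsf{FS}(\mathcal D,\theta)$ if:

1. every member of $\mathsf{FS}(\mathcal D,\theta)$ appears in it;
2. no $\mathbf s$ with $f(\mathbf s)<\theta-\varepsilon$ appears in it;
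3. each pair satisfies $|f_{\mathbf s}-f(\mathbf s)|\le\varepsilon/2$.

As in [1], the transactions are read in uniformly random order, in $\beta\ge2$ blocks of size $b$, so $N=\beta b$. Let $\mathcal W_n$ consist of the first $n$ transactions, and let $f_n(\mathbf s)$ be the frequency of $\mathbf s$ in $\mathcal W_n$.

The *top $k$* of $\mathcal D$, or of $\mathcal W_n$, are its $k$ most frequent sequences, with ties broken by a fixed enumeration of $\mathbb S$. The frequency of the $j$-th sequence of $\mathcal D$ in this order is $f^{(j)}$.

### B. Sampling without replacement

Let $V(x)=x(1-x)$ for $0\le x\le1/2$ and $V(x)=1/4$ for $x>1/2$. This function is non-decreasing and 1-Lipschitz, and $V(x)/x$ is non-increasing. For $\Lambda>0$ put

$$v_n=\frac1n-\frac1N,\qquad \rho_n(x,\Lambda)=\sqrt{2V(x)v_n\Lambda}+\frac{2\Lambda+3}{n}.$$

The radius $\rho_n$ is non-decreasing in $x$ and $\Lambda$, and decreasing in $n$. For $0<x\le y$,

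$$\rho_n(y,\Lambda)\le\sqrt{y/x}\;\rho_n(x,\Lambda)\le\Big(1+\frac{y-x}{2x}\Big)\rho_n(x,\Lambda), \tag{3}$$

and the same holds for the square-root term alone.

*Lemma 1:* Fix $\mathbf s\in\mathbb S$, $1\le n<N$ and $\Lambda>0$. Let $h$ be the mass function of $nf_n(\mathbf s)$, and put
$$\mu=nf(\mathbf s),\qquad g(x)=n\sqrt{2V(x/n)v_n\Lambda},\qquad u(x)=\lceil g(x)\rceil+1.$$

(a) If $x$ is an integer with $x-\mu\ge u(x)$, then $h(x)\le e^{-\Lambda}h(x-u(x))$.

(b) $\Pr\big(f(\mathbf s)>f_n(\mathbf s)+\rho_n(f_n(\mathbf s),\Lambda)\big)\le e^{-\Lambda}$.

*Proof:* We may assume $0<f(\mathbf s)<1$. Let $U=Nf(\mathbf s)$, $w=n^2v_n$ and $q_y=(U-y)/(N-n)$. Then $y/n-q_y=(y-\mu)/w$ and $g(x)^2=2wV(x/n)\Lambda$. For consecutive points of the support,

$$\frac{h(y)}{h(y+1)}=\frac{(y+1)(N-U-n+y+1)}{(U-y)(n-y)}. \tag{4}$$

Define $\psi(y)=\operatorname{logit}(y/n)-\operatorname{logit}(q_y)=\ln\frac{y(N-U-n+y)}{(U-y)(n-y)}$. The logarithm of (4) is at least $\psi(y)$ and at most $\psi(y+1)$, whenever these are defined. The derivative of logit is at least $1/V(z)$ on $(0,z)$, for $z\le1$.

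(a) Assume $h(x)>0$ and write $u=u(x)$. For $x-u\le y<x$ we have $0<q_y\le y/n<x/n$, so $\psi(y)\ge(y-\mu)/(wV(x/n))$. Summing over these $y$ gives
$$\ln\frac{h(x-u)}{h(x)}\ge\frac{u(u-1)}{2wV(x/n)}\ge\Lambda.$$

(b) Let $x$ be the largest support point with $\Delta:=\mu-x>g(x)+2\Lambda+3$. If there is none, we are done. Put $u=\lfloor\Delta\rfloor$. For $x<y\le x+u$ we have $0<y/n\le q_y<q_x=x/n+\Delta/w\le1$, so
$$-\psi(y)\ge\frac{\mu-y}{wV(x/n)+\Delta}.$$
The numerators sum to at least $u(u-1)/2$, and
$$u(u-1)\ge\Delta(\Delta-3)\ge g(x)^2+2\Lambda\Delta=2\Lambda\big(wV(x/n)+\Delta\big).$$
Hence $h(x)\le e^{-\Lambda}h(x+u)$. Since (4) increases with $y$, also $h(x')\le e^{-\Lambda}h(x'+u)$ for all $x'\le x$. Summing over $x'$ finishes the proof. ∎

## IV. Algorithm

### A. Intuition and motivation

For $k$ sequences fixed in advance, a union bound costs $\ln k$. The sequences that a miner reports are selected because they look frequent, so that bound does not apply to them directly.

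Suppose that $\mathbf s$ owes $u$ of its occurrences in the sample to luck. Exchange $u$ sampled transactions containing $\mathbf s$ for unread ones that do not. The count of $\mathbf s$ moves to a far more likely value, and no other count moves by more than $u$. If at most $k$ sequences had counts above, or within $2u$ of, that of $\mathbf s$, then $\mathbf s$ is still among the $k$ leaders. A sample has only $k$ leaders, however large $\mathbb S$ is, so the cost is again $\ln k$.

A one-pass algorithm faces a second difficulty: it cannot count competitors that it has already discarded. We handle this by conditioning on the current sample and looking backwards in time.

### B. Algorithm description

CAVA takes $\mathcal D$, $b$, $\theta$, a failure probability $\delta\in(0,1)$ and a refresh parameter $\lambda\ge0$. It recomputes its result at *checkpoints*.

The first checkpoint is $n=b$. A later $n=ib<N$ is a checkpoint if $(1+\lambda)v_n<v_{n'}$, where $n'$ is the previous checkpoint. With $\lambda=0$, every block but the last is a checkpoint. Since $v_b/v_{N-b}=(\beta-1)^2$, the number $J$ of checkpoints satisfies
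$$J\le\min\Big\{\beta-1,\ 1+\frac{2\ln\beta}{\ln(1+\lambda)}\Big\}.$$

For real $k\ge1$ define
$$\Lambda_k=\ln\frac{6Jk\log_2(2k)\log_2(4k)}{\delta},\qquad r_n(x,k)=\rho_n(x,\Lambda_k).$$

The algorithm keeps a set $\mathcal C$ of candidates, with an exact counter for each. Initially $\mathcal C=\mathbb S$, represented by storing the transactions read (see Section IV-D). Powers of two include $1$.

**Algorithm 1: CAVA at checkpoint $n$**

1. Let $K_n$ be the least power of two $K$ such that $5r_n(\theta,K)<\theta$ and fewer than $K$ members of $\mathcal C$ have $f_n\ge\theta-5r_n(\theta,K)$. If there is none, *hold*: output nothing and keep reading.
2. Delete from $\mathcal C$ all sequences with $f_n<\theta-5r_n(\theta,K_n)$.
3. For each $\mathbf s\in\mathcal C$, let $k(\mathbf s)$ be the least power of two $k$ such that at most $k$ members of $\mathcal C$ have $f_n\ge f_n(\mathbf s)-2r_n(f_n(\mathbf s),k)$. Its *error bar* is $e(\mathbf s)=r_n(f_n(\mathbf s),k(\mathbf s))$.
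4. Output the pairs $(\mathbf s,f_n(\mathbf s))$ with $\mathbf s\in\mathcal C$ and $f_n(\mathbf s)+e(\mathbf s)\ge\theta$, their bars, and $\varepsilon$ equal to twice the largest of these bars.

An empty maximum is $0$. After a block that is not a checkpoint, CAVA repeats its latest result. After the last block it returns the members of $\mathcal C$ with $f\ge\theta$, their frequencies, and $\varepsilon=0$.

Three facts follow directly from the definitions.

- **(F1)** A value of $K$ that passes the test in line 1 and is used in line 2 passes at every later checkpoint. So once CAVA has started, it never holds again and $K_n$ never increases.
- **(F2)** We have $k(\mathbf s)\le K_n$, because $|\mathcal C|<K_n$. Hence every reported $\mathbf s$ has $f_n(\mathbf s)\ge\theta-r_n(\theta,K_n)$.
- **(F3)** Let $j(\mathbf s)$ count the members of $\mathcal C$ with $f_n\ge f_n(\mathbf s)-2r_n(f_n(\mathbf s),K_n)$. The least power of two that is at least $j(\mathbf s)$ is at most $K_n$, so it passes the test in line 3. Hence $k(\mathbf s)\le2j(\mathbf s)$.

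### C. Correctness analysis

*Theorem 1:* For every dataset, with probability at least $1-\delta$, both statements below hold.

1. Every result of CAVA is an $\varepsilon$-approximation to $\mathsf{FS}(\mathcal D,\theta)$ for the $\varepsilon$ reported with it. Every reported frequency is within its bar of the true one, and the last result is exact.
2. Let $\kappa\in(0,1)$ be arbitrary and $m=|\mathsf{FS}(\mathcal D,(1-\kappa)\theta)|$. At every checkpoint
$$n\ge\frac{120\,\Lambda_{4|\mathcal I|(m+1)}}{\kappa^2\theta}, \tag{5}$$
CAVA does not hold, keeps at most $m$ candidates, has $K_n\le2(m+1)$, and reports
$$\varepsilon\le\frac{2}{\sqrt{1-\kappa}}\max_{1\le j\le m}r_n\big(f^{(j)},2j\big). \tag{6}$$

Part 1 says that the certificates are valid, and part 2 that they are small. The number of items enters only (5), logarithmically, and the lengths of the transactions do not enter at all.

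Repeating a result costs little. If $n=ib<N$ and $n'$ is the latest checkpoint, then $v_{n'}\le(1+\lambda)v_n$. It follows that $1/n'\le(1+\lambda)/n$ and $r_{n'}\le(1+\lambda)r_n$. So, from the first checkpoint satisfying (5) onwards, (6) holds at every block with an extra factor $1+\lambda$.

The proof uses the following lemma, which does not rely on any property of the relation $\sqsubseteq$.

*Lemma 2 (Exchange lemma):* Fix $\mathcal A\subseteq\mathbb S$, $1\le n<N$, an integer $k\ge1$ and $\Lambda>0$. Write $\rho(\mathbf s)=\rho_n(f_n(\mathbf s),\Lambda)$. With probability at least $1-2ke^{-\Lambda}$, every $\mathbf s\in\mathcal A$ with
$$\big|\{\mathbf t\in\mathcal A: f_n(\mathbf t)\ge f_n(\mathbf s)-2\rho(\mathbf s)\}\big|\le k \tag{7}$$
satisfies $f(\mathbf s)\ge f_n(\mathbf s)-\rho(\mathbf s)$.

*Proof:* Let $B_{\mathbf s}$ be the event that (7) holds and $f(\mathbf s)<f_n(\mathbf s)-\rho(\mathbf s)$. Let $T_{\mathbf s}$ be the event that at most $k$ members of $\mathcal A$, including $\mathbf s$, have $f_n\ge f_n(\mathbf s)$.

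In any sample, at most $k$ of the events $T_{\mathbf s}$ occur. Indeed, among the sequences for which they occur, one of least sample frequency counts all the others. Therefore
$$\sum_{\mathbf s\in\mathcal A}\Pr(T_{\mathbf s})\le k. \tag{8}$$

Fix $\mathbf s$, let $X=nf_n(\mathbf s)$, and use the notation of Lemma 1. Call a support point $x$ *high* if $x-\mu>n\rho_n(x/n,\Lambda)$. The event $B_{\mathbf s}$ requires $X$ to be high. A high $x$ satisfies $x>2\Lambda$ and
$$u(x)\le n\rho_n(x/n,\Lambda)<x-\mu.$$

Condition on $X=x$ for a high $x$, and let $u=u(x)$. Remove from $\mathcal W_n$ a uniformly chosen set of $u$ transactions containing $\mathbf s$. Add a uniformly chosen set of $u$ unread transactions not containing $\mathbf s$. There are enough of the latter, since their number is $(N-n)(1-f(\mathbf s))+x-\mu$. Call the new sample $\mathcal W'$.

The law of $\mathcal W'$ is invariant under permutations of $\mathcal D$ that preserve the set of transactions containing $\mathbf s$. So $\mathcal W'$ is uniform among the samples in which $\mathbf s$ has count $x-u$.

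A sequence with count at least $x-u$ in $\mathcal W'$ had count at least $x-2u$ in $\mathcal W_n$. Thus, if $B_{\mathbf s}$ holds for $\mathcal W_n$, then $T_{\mathbf s}$ holds for $\mathcal W'$. By Lemma 1(a),
$$\Pr(B_{\mathbf s},X=x)\le h(x)\Pr(T_{\mathbf s}\mid X=x-u)\le e^{-\Lambda}\Pr\big(T_{\mathbf s},X=x-u(x)\big). \tag{9}$$

The map $x\mapsto x-u(x)$ is at most two-to-one on high points. To see this, let $x<x'$ be high. Then $g(x)\le\sqrt{2\Lambda x}<x$, so (3) gives $g(x')-g(x)\le(x'-x)/2$. If $x$ and $x'$ have the same image, then
$$x'-x=u(x')-u(x)<(x'-x)/2+1,$$
which forces $x'=x+1$.

Summing (9) over high $x$ gives $\Pr(B_{\mathbf s})\le2e^{-\Lambda}\Pr(T_{\mathbf s})$. Now sum over $\mathbf s$ and use (8). ∎

*Proof of Theorem 1:* Fix an order on the items. The *parent* of $\mathbf s$ is obtained by deleting the largest item of its last itemset, and dropping that itemset if it becomes empty. A sequence has at most $2|\mathcal I|$ children, and in any bag of transactions it is at least as frequent as each of them.

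Form the *child list* as follows. Write down the children of the empty sequence, then those of the most frequent sequence of $\mathcal D$, then those of the second most frequent, and so on.

Let $\mathsf E$ be the event that the following hold for all powers of two $k$ and all checkpoints $n$.

- **(E1)** Each $\mathbf t$ in the top $k$ of $\mathcal D$ has $f(\mathbf t)\le f_n(\mathbf t)+r_n(f_n(\mathbf t),k)$.
- **(E2)** The conclusion of Lemma 2 holds with $\mathcal A=\mathbb S$ and $\Lambda=\Lambda_k$.
- **(E3)** For each checkpoint $n'<n$, each $\mathbf t$ in the top $k$ of $\mathcal W_n$ has $f_n(\mathbf t)\le f_{n'}(\mathbf t)+2r_{n'}(f_{n'}(\mathbf t),k)$.
- **(E4)** Each of the first $k$ entries $\mathbf t$ of the child list has $f(\mathbf t)\ge f_n(\mathbf t)-r_n(f_n(\mathbf t),k)$.

Fix $k$ and put $\delta_k=Jke^{-\Lambda_k}$. By Lemma 1(b), (E1) fails with probability at most $\delta_k$. By Lemma 2, (E2) fails with probability at most $2\delta_k$. So does (E4), by Lemma 2 applied to singletons $\mathcal A$.

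For (E3), condition on the set of transactions in $\mathcal W_n$. Its top $k$ are then fixed, and $\mathcal W_{n'}$ is a uniform sample from it. Apply Lemma 1(b) to this population with $\Lambda=2\Lambda_k$. The resulting radius is at most $2r_{n'}$, so (E3) fails with probability at most $J^2ke^{-2\Lambda_k}\le\delta_k$.

For $k=2^\ell$ the total is $6\delta_k=\delta/((\ell+1)(\ell+2))$. Summing over $\ell\ge0$ gives $\Pr(\mathsf E)\ge1-\delta$. Assume $\mathsf E$ from now on.

For part 1, fix a checkpoint $n$ at which CAVA does not hold. Put $K=K_n$ and $a=r_n(\theta,K)<\theta/5$. Let $\mathcal C$ be the candidate set after line 2, and let
$$\mathcal G=\{\mathbf t\in\mathbb S: f_n(\mathbf t)\ge\theta-3a\}.$$

*Step 1: $|\mathcal G|<K$ and $\mathcal G\subseteq\mathcal C$.* Let $\mathbf t\in\mathcal G$ be in the top $K$ of $\mathcal W_n$. Suppose that it was deleted at a checkpoint $n'<n$, and put $a'=r_{n'}(\theta,K)\ge a$. By (F1), $K_{n'}\ge K$, so $f_{n'}(\mathbf t)<\theta-5a'$. Then (E3) gives $f_n(\mathbf t)<\theta-3a'\le\theta-3a$, a contradiction. Clearly $\mathbf t$ is not deleted at $n$ either, so $\mathbf t\in\mathcal C$.

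If $|\mathcal G|\ge K$, all of the top $K$ of $\mathcal W_n$ would lie in $\mathcal G$, and hence in $\mathcal C$. This contradicts $|\mathcal C|<K$. So $|\mathcal G|<K$. Then $\mathcal G$ is contained in the top $K$, and therefore in $\mathcal C$.

*Step 2: every frequent sequence has $f_n\ge\theta-a$.* For a frequent $\mathbf t$ in the top $K$ of $\mathcal D$ this follows from (E1), since otherwise $f(\mathbf t)<(\theta-a)+a$. Such a $\mathbf t$ lies in $\mathcal G$. As $|\mathcal G|<K$, the top $K$ of $\mathcal D$ are not all frequent. They therefore include every frequent sequence.

*Step 3: if $x=f_n(\mathbf s)\ge\theta-a$, then $|f(\mathbf s)-x|\le e(\mathbf s)$.* We first claim that
$$x-2r_n(x,K)\ge\theta-3a.$$
For $x\le\theta$ this holds because $r_n(x,K)\le a$. For $x>\theta$, (3) gives $2r_n(x,K)\le2a+(x-\theta)$.

Let $k=k(\mathbf s)\le K$. By the claim and Step 1, every sequence with $f_n\ge x-2r_n(x,k)$ is in $\mathcal C$. So there are at most $k$ such sequences in all of $\mathbb S$, and (E2) gives $f(\mathbf s)\ge x-e(\mathbf s)$.

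Suppose that $f(\mathbf s)>x+r_n(x,k)$. By (E1), $\mathbf s$ is not in the top $k$ of $\mathcal D$. Each $\mathbf t$ in that top $k$ then satisfies
$$f_n(\mathbf t)+r_n(f_n(\mathbf t),k)\ge f(\mathbf t)\ge f(\mathbf s)>x+r_n(x,k),$$
so $f_n(\mathbf t)>x$. Together with $\mathbf s$, this makes $k+1$ sequences with $f_n\ge x$, a contradiction.

By Steps 1–3, every frequent sequence is in $\mathcal C$ and passes the test in line 4. By (F2) and Step 3, every reported sequence has a valid bar, and so $f(\mathbf s)\ge\theta-2e(\mathbf s)$. These are the three properties in Definition 1. No frequent sequence is ever deleted, so the last result is exact. This proves part 1.

For part 2, let $\mathcal H=\mathsf{FS}(\mathcal D,(1-\kappa)\theta)$, and let $B$ be the least power of two that is at least $2|\mathcal I|(m+1)$. The first $B$ entries of the child list include every sequence whose parent is empty or in $\mathcal H$. In particular they include $\mathcal H$. Since $\Lambda_B\ge\ln12$, we have $2\Lambda_B+3\le3.3\Lambda_B$, and (5) gives
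$$c:=r_n(\theta,B)\le\kappa\theta\big(\sqrt{2/120}+3.3/120\big)\le\kappa\theta/6.$$

We claim that every $\mathbf t$ with $f_n(\mathbf t)\ge\theta-5c$ lies in $\mathcal H$. If not, let $\mathbf t'$ be the first non-empty sequence outside $\mathcal H$ on the path from the empty sequence to $\mathbf t$. It is among the first $B$ entries, and $y=f_n(\mathbf t')\ge\theta-5c$. By (E4) and (3),
$$f(\mathbf t')\ge y-r_n(y,B)\ge\theta-6c\ge(1-\kappa)\theta,$$
a contradiction.

Hence the least power of two exceeding $m$, which is at most $B$, passes the test in line 1. So CAVA does not hold, $K_n\le\min\{B,2(m+1)\}$, and $\mathcal C\subseteq\mathcal H$.

Finally, let $\mathbf s$ be reported, and put $x=f_n(\mathbf s)$ and $j=j(\mathbf s)\le m$. By (F2), $x\ge5\theta/6$. By (3), $r_n(y,B)\le\kappa y/5$ for all $y\ge5\theta/6$.

Each $\mathbf t$ counted by $j(\mathbf s)$ lies in $\mathcal H$, so (E4) applies to it with $k=B$. If $f_n(\mathbf t)\le x$, it gives $f(\mathbf t)\ge x-3r_n(x,B)$. Otherwise it gives $f(\mathbf t)\ge(1-\kappa/5)f_n(\mathbf t)$. In both cases $f(\mathbf t)\ge(1-\kappa)x$, so $f^{(j)}\ge(1-\kappa)x$. By (F3) and (3),
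$$e(\mathbf s)\le r_n(x,2j)\le\frac{r_n(f^{(j)},2j)}{\sqrt{1-\kappa}}.\qquad∎$$

### D. Handling the initial block

While $\mathcal C=\mathbb S$, testing a value $K$ in line 1 requires only the $K$ largest sample frequencies. A best-first search of the parent–child tree finds them with $O(K|\mathcal I|)$ frequency evaluations. Under (5), this is $O((m+1)|\mathcal I|)$ evaluations in total.

After the first execution of line 2, the stored transactions are dropped and only counters are updated. Holding for longer than necessary, for example to respect a memory budget, does not affect part 1 of Theorem 1.

### E. Top-k sequence mining

The event $\mathsf E$ does not involve $\theta$, so $\theta$ may be chosen after inspecting the stored blocks. Suppose that it is chosen so that the first result contains $k$ sequences with $f_n(\mathbf s)-e(\mathbf s)\ge\theta$.

On $\mathsf E$ we then have $f^{(k)}\ge\theta$. In each result, the $k$-th largest reported frequency $y$ is therefore within $\varepsilon/2$ of $f^{(k)}$. Keeping the pairs with frequency at least $y-\varepsilon$ gives a $2\varepsilon$-approximation to $\mathsf{FS}(\mathcal D,f^{(k)})$.

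### F. Discussion

The *s-index* of a sample is the largest $d$ for which it contains $d$ pairwise incomparable transactions whose capacity bounds are at least $2^d-1$. A capacity bound is an upper bound on the number of distinct non-empty subsequences [1].

*A repair to the earlier guarantee:* Algorithm 2 in the conference version of [1] skips any transaction contained in a stored one. It can therefore underestimate the s-index.

Let $\tau_0=\langle\{1,\dots,m\}\rangle$, and let $\tau_j$ be $\tau_0$ without item $j$. Take $\tau_1,\dots,\tau_m$ and $m$ copies of $\tau_0$, with $\beta=10$, $\theta=1/4$, fixed $\delta<1/2$ and $m\to\infty$. With probability $1/2$ the first transaction read is $\tau_0$. The routine then returns $d=1$, and (1) tends to $0$. Yet $\mathbf s=\langle\{j\ge1:\tau_j\in\mathcal W_b\}\rangle$ has $f(\mathbf s)\ge9/10$, while $f_b(\mathbf s)\to1/2$ in probability. So the printed guarantee fails with probability at least $1/2-o(1)$.

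In addition, the constant in (1) is not supplied by the sampling theorem [24] invoked for it, whose constant is unspecified. In the comparisons below we grant (1) its constant and a true upper bound $d$.

*A separation:* Take $\tau_1,\dots,\tau_m$ and $7m$ copies of $\langle\{0\}\rangle$, with $\theta=1/2$. For $n\le N/16$, choose a set $A\subseteq\{1,\dots,m\}$ of $n$ items that includes every $j$ with $\tau_j\in\mathcal W_n$. Then $f_n(\langle A\rangle)=0$ and $f(\langle A\rangle)=(m-n)/N\ge1/16$.

Any valid bound on the maximum deviation, whether from VC-dimension or from Rademacher averages, is thus at least $1/16$. In contrast, Theorem 1 with $\kappa=1/2$ gives $\varepsilon=O(\sqrt{\ln(J/\delta)/n})$ at all checkpoints beyond $O(\ln(NJ/\delta))$ transactions.

*Comparison in terms of the s-index:* Call a sequence *long* if it has at least $2^{d+1}$ distinct non-empty subsequences.

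*Lemma 3:* Let $d\ge1$ bound the s-index of $\mathcal W_n$ at a checkpoint $n$. Suppose that no long sequence has $f_n>\theta/(5d)$. Then CAVA does not hold if $10r_n(\theta,2^{d+4}/\theta)\le\theta$. Whenever it does not hold,
$$\varepsilon\le2\sqrt{\Big(1-\frac nN\Big)\frac{d\ln2+\ln(J/\delta)+O(\ln 2d)}{2n}}+O\Big(\frac{d+\ln(J/(\theta\delta))}{n}\Big).$$

*Proof:* By Dilworth's theorem, the long transactions of $\mathcal W_n$ split into at most $d$ chains. The least member of a chain is long and is contained in all its members. So there are at most $\theta n/5$ long transactions.

For $x\ge4\theta/5$, a sequence with $f_n\ge x/2$ therefore occurs in at least $xn/4$ transactions that are not long. By double counting, there are fewer than $2^{d+3}/x$ such sequences. Taking $x=\theta$ shows that, under the stated condition, the least power of two that is at least $2^{d+3}/\theta$ passes the test in line 1.

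A reported $\mathbf s$ has $x=f_n(\mathbf s)\ge4\theta/5$ and $r_n(x,K_n)\le x/4$, by (F2) and (3). So (F3) gives $k(\mathbf s)\le2^{d+4}/x$, and
$$\Lambda_{k(\mathbf s)}\le d\ln2+\ln(J/\delta)+O(\ln 2d)+O(\ln(e/x)).$$
The bound follows because $V(x)\le1/4$ and $V(x)\ln(e/x)\le1$. ∎

Under this hypothesis CAVA starts once $n$ is of order $(d+\ln(J/(\theta\delta)))/\theta$. The lowered threshold of ProSecCo is positive only for $n>d/(2\theta^2)$.

If a long sequence is nearly frequent, there can be exponentially many candidates, and a VC or Rademacher bound can be smaller than ours. Running CAVA beside any other valid method, each with failure probability $\delta/2$, gives the smaller of the two certificates on every dataset.

## V. Optimality

Fix constants with $p^2<\theta_0<\theta<\theta_1\le p\le1/2$. A *profile* is a list $\pi$ with $p\ge\pi_1\ge\dots\ge\pi_M\ge\theta_1$. Let $\mathfrak D(\pi)$ be the class of datasets of $N$ transactions over $M$ items that satisfy $f^{(j)}\le\pi_j$ for $j\le M$ and $f^{(M+1)}<\theta_0$. Put

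$$\varepsilon^*_n=2\max_{j\le M}\sqrt{2\pi_j(1-\pi_j)\,v_n\ln\frac{j\ln\beta}{\delta}}.$$

Limits are taken along any sequence of parameters $(b,\beta,\delta,M,\pi)$ with
$$\beta\to\infty,\qquad\delta\le1/10,\qquad\ln\frac{M\ln\beta}{\delta}=o(b).$$

An algorithm *achieves* $(\varepsilon_n)$ if the following holds on every dataset in $\mathfrak D(\pi)$, with probability at least $1-\delta$: for all $n=ib<N$, its output after $n$ transactions is an $\varepsilon_n$-approximation. The algorithm may be randomized, know all parameters, and use unlimited time and memory.

*Theorem 2:* Fix $\eta\in(0,1)$. For all sufficiently late terms of the parameter sequence:

1. CAVA with $\lambda=1/\ln\ln\beta$ achieves $((1+\eta)\varepsilon^*_n)$, without knowing $\pi$;
2. no algorithm achieves $((1-\eta)\varepsilon^*_n)$.

The lower bound follows from a statement about well-separated times.

*Lemma 4:* Let $1\le m\le M$, let $n_1<\dots<n_T<n_{T+1}=N$ be positive multiples of $b$, and put $L=\ln(mT/\delta)$. Suppose that $L\to\infty$, $L=o(b)$ and $\max_{t\le T}v_{n_{t+1}}/v_{n_t}\to0$. Fix $\eta\in(0,1)$. Eventually, for every algorithm there is a dataset in $\mathfrak D(\pi)$ on which the following has probability greater than $\delta$: for some $t\le T$, the output at time $n_t$ is not a $2(1-\eta)\sqrt{2V(\pi_m)v_{n_t}L}$-approximation.

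*Proof:* Choose a constant $\zeta\in(0,\theta_1-\theta)$ so small that $q=\pi_m-\zeta$ and $\sigma^2=q(1-q)$ always satisfy $(1-\eta)\sqrt{V(\pi_m)}\le(1-\eta/2)\sigma$. Put $\phi_t=\sigma\sqrt{2v_{n_t}L}$. It suffices to force an error above $(1-\eta/2)\phi_t$ on a frequent sequence.

We use two standard facts. First, suppose that $R\ge b$, $q'-q\to0$ and $0\le z=O(\sqrt L)$. Then, uniformly and for either sign,
$$\Pr\Big(\pm\big(\mathrm{Bin}(R,q')/R-q'\big)\ge z\sigma/\sqrt R\Big)\ge e^{-z^2/2-o(L)}. \tag{10}$$
Indeed, the mass at $k$ is at least $(2R)^{-1/2}e^{-R\,\mathrm{kl}(k/R\|q')}$, where $\mathrm{kl}$ is the binary relative entropy. Sum this over the first $\lceil\sqrt R\rceil$ integers of the tail. On these, Taylor's formula gives $R\,\mathrm{kl}=(1+o(1))(z+O(1))^2/2$.

Second, for positive integers $\alpha,\alpha'$,
$$\Pr(\mathrm{Beta}(\alpha,\alpha')\ge y)=\Pr(\mathrm{Bin}(\alpha+\alpha'-1,y)\le\alpha-1). \tag{11}$$

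*A random dataset.* Let $A=\lceil L^{2/3}b^{1/3}\rceil$ and $\omega=(L/A)^{1/4}$. Then $\omega\to0$, $L=o(\omega^2A)$, $A=o(b)$ and $A^2=o(Lb)$.

Draw $P_1,\dots,P_m$ independently from $\mathrm{Beta}(\lceil qA\rceil,A-\lceil qA\rceil)$. Given these, generate $N$ transactions independently. Each is a single itemset that contains item $i$ with probability $P_i$, independently over $i$. It is the empty sequence if no item is drawn. By exchangeability, the order of generation is a uniformly random order of the resulting dataset.

Write $f_n(i)$ for $f_n(\langle\{i\}\rangle)$. Let $\mathsf Z$ be the event that:

- each $P_i$ is within $\omega$ of $q$;
- each $f_{n_t}(i)$, for $t\le T+1$, is within $\omega$ of $P_i$;
- each pair of distinct items $i,i'$ has frequency within $\omega$ of $P_iP_{i'}$.

By (11) and Hoeffding's inequality, $\mathsf Z$ fails with probability $O(m^2T)e^{-\Omega(\omega^2A)}=o(\delta)$. On $\mathsf Z$, the $m$ items have frequencies in $[\theta,\pi_m]$ and all other sequences have frequency below $\theta_0$. The dataset then lies in $\mathfrak D(\pi)$.

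*The probability of one miss.* Let $\mathcal F_t$ be generated by the algorithm's coins and the first $n_t$ transactions. Let $y_{it}$ be the frequency reported for item $i$ at time $n_t$, or $0$ if the item is absent. Call $(t,i)$ a *miss* if
$$|f_{n_{t+1}}(i)-y_{it}|\ge(1-\eta/4)\phi_t.$$

Condition on $\mathcal F_t$, and suppose that $|f_{n_t}(i)-q|\le2\omega$ for all $i$. Write $n=n_t$, $n'=n_{t+1}$ and $R=n'-n$. The posterior of $P_i$ is a Beta law with parameter sum $A+n$ and mean $\nu=q+o(1)$. If $Y$ is the frequency of $i$ in the next $R$ transactions, then $f_{n'}(i)$ differs from its conditional mean by $(R/n')(Y-\nu)$.

Define $z$ by $z\sigma\sqrt{R/(nn')}=(1-\eta/4)\phi_t$. Since $R/(nn')=v_n-v_{n'}=(1-o(1))v_n$, we have $z^2/2=(1-\eta/4)^2L+o(L)$. Put $z_1=z\sqrt{R/n'}$ and $z_2=z\sqrt{n/n'}$. Then
$$z_1^2+z_2^2=z^2,\qquad\frac{R}{n'}\Big(\frac{z_1\sigma}{\sqrt n}+\frac{z_2\sigma}{\sqrt R}\Big)=(1-\eta/4)\phi_t.$$

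Take the sign $+$ if $y_{it}$ is at most the conditional mean of $f_{n'}(i)$, and $-$ otherwise. A miss occurs if both
$$\pm(P_i-\nu)\ge z_1\sigma/\sqrt n\qquad\text{and}\qquad\pm(Y-P_i)\ge z_2\sigma/\sqrt R.$$

By (10) and (11), the first event has probability at least $e^{-z_1^2/2-o(L)}$. This remains true after imposing $|P_i-\nu|\le\omega$, which removes only $e^{-\Omega(\omega^2n)}$. Given such a $P_i$, (10) shows that the second event has probability at least $e^{-z_2^2/2-o(L)}$. So eventually the conditional probability of a miss is at least $e^{-(1-\eta/4)L}$.

*Some miss is likely.* Given $\mathcal F_t$, misses of different items are independent, and they are determined by $\mathcal F_{t+1}$. Condition successively on $\mathcal F_T,\dots,\mathcal F_1$, and use $mT=\delta e^L$. This gives
$$\Pr(\text{no miss})\le\exp(-\delta e^{\eta L/4})+\Pr(\mathsf Z^c)\le e^{-10\delta}+o(\delta)\le1-5\delta.$$

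*A miss is likely to be an error.* Condition on $\mathcal F_{t+1}$ and on $(t,i)$ being the lexicographically first miss. The latter event belongs to $\mathcal F_{t+1}$.

If $n'=N$, then $f(i)=f_{n'}(i)$. Otherwise the posterior of $P_i$ has variance at most $1/(4n')$ and mean within $A/n'$ of $f_{n'}(i)$. The conditional second moment of $f(i)-f_{n'}(i)$ is then at most
$$\Big(\frac{N-n'}{N}\Big)^2\Big(\frac1{4(N-n')}+\frac1{4n'}+\frac{A^2}{n'^2}\Big)\le v_{n'}\Big(\frac14+\frac{A^2}{n'}\Big)=o(\phi_t^2).$$

By Markov's inequality, $|f(i)-f_{n'}(i)|<\eta\phi_t/4$ with conditional probability at least $1/2$. In that case $|y_{it}-f(i)|>(1-\eta/2)\phi_t$.

So with probability at least $5\delta/2-o(\delta)>\delta$, the event $\mathsf Z$ holds and the algorithm omits or misestimates a frequent sequence. Averaging over datasets gives one in $\mathfrak D(\pi)$ on which it fails with probability greater than $\delta$. ∎

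*Proof of Theorem 2:* For part 1, we have $J=O(\ln\beta\,\ln\ln\beta)$. Hence $\Lambda_{2j}\le(1+o(1))\ln(j\ln\beta/\delta)$, uniformly in $j$.

Since $\Lambda_{4M(M+1)}=o(b)$, we can let $\kappa\to0$ so slowly that $b\ge120\Lambda_{4M(M+1)}/(\kappa^2\theta)$. Eventually $(1-\kappa)\theta\ge\theta_0$, so the number $m$ in Theorem 1 is at most $M$ and (5) holds at every checkpoint.

The term $(2\Lambda_{2j}+3)/n$ is $o(\varepsilon_n^*)$, because $n^2v_n\ge b/2$ and $\pi_j\ge\theta_1$. Now (6), with $f^{(j)}\le\pi_j$ and the factor $1+\lambda\to1$ between checkpoints, gives the claim.

For part 2, let $m$ attain the maximum in $\varepsilon_n^*$; this index does not depend on $n$. Put $Q=\lceil\ln\beta\rceil$, $T=\lfloor\ln\beta/\ln Q\rfloor$ and $n_t=bQ^{t-1}$ for $t\le T$. Then $n_T<N$, $v_{n_{t+1}}/v_{n_t}\le1/Q$ and $L=(1-o(1))\ln(m\ln\beta/\delta)$. Apply Lemma 4 with $\eta/2$ in place of $\eta$. ∎

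Lemma 4 with $T=1$ also applies to any single block, however close to the end. If $M/\delta\to\infty$, it gives the lower bound $(1-o(1))\varepsilon_n^*$ at that block, with $\ln(j/\delta)$ in place of $\ln(j\ln\beta/\delta)$. The finite-population factor is therefore optimal throughout the pass.

## VI. Conclusions

A progressive sequence miner can certify its results from the ranks of the frequencies it already tracks. CAVA does so in one pass, and its guarantee holds for every dataset and every sample size at which it reports. The resulting error (2) is asymptotically optimal, constant included, over the classes $\mathfrak D(\pi)$.

This optimality is a worst-case statement within each class. Datasets with strongly correlated candidates may admit smaller bars, and finding the best constant for them remains open. We have not evaluated CAVA experimentally, nor optimized the factor 5 that governs its memory use.
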